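# Exact Idler-Free Fisher Information at High Loss or High Noise, and Limits on Environment Localisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idler-free protocols give a quantum advantage in environment localisation when loss and noise are low. We ask how far arbitrary probes can extend this advantage. Consider a phase-insensitive Gaussian channel with transmissivity $\tau$ and noise $\nu$ above the quantum limit. We find the exact supremum of the quantum Fisher information for $\nu$ over all multimode idler-free probes, in an explicit region that contains every channel with $\tau\le 1/2$ and every additive-noise channel with $\nu\ge 1/\sqrt2$. In this region, no probe exceeds the better of vacuum and infinitely squeezed vacuum. For $\tau\le1/2$, no idler-free probe has more Fisher information than the vacuum. For $\tau\ge0.76$, one does if and only if $\nu<(\tau+\sqrt{2\tau^2-1})/2$. For fixed and dynamic block protocols, we deduce the optimal error exponents of channel position finding and barcode decoding, to leading order in the noise contrast. This holds in the whole region when each probe is measured separately, and in a smaller region for collective measurements. For additive noise, these protocols have a leading-order advantage exactly when $\nu<1$.

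---

In environment localisation, one must identify a pattern of bosonic channels that share a transmissivity but differ in noise [2]. The best classical strategy sends in the vacuum and counts photons. Entangling each probe with a stored idler improves on this at every level of loss and noise, and the ultimate limits of such strategies are known [2,3,6].

The cost of storing idlers has prompted work on protocols that do without them [4,5]. Harney and Pirandola [1] analysed *dynamic* protocols, which send two-mode squeezed states through overlapping pairs of channels. In their additive-noise barcode example, an advantage is certified when one noise level is below about $0.04$ and the other is below about $0.11$. They conclude that an unassisted advantage needs very low loss and noise. Their analysis concerns one family of probes, so it does not locate the point at which every idler-free probe fails.

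Later work on noise estimation does not locate it either. The upper bounds of Pirandola and Lupo [3] and of Shi and Zhuang [6] allow idlers, and they exceed the classical value as soon as the probe carries energy. Shi and Zhuang also found that squeezed vacuum can be worse than vacuum under loss. However, Gaussian calculations cannot settle the question, because grid states sense both quadratures without an idler [7]. For noise in a single quadrature, Gardner *et al.* [8] found numerically that non-Gaussian probes approach the assisted limit under losses that defeat squeezing. We know of no earlier bound for phase-insensitive noise that covers all idler-free probes and meets the vacuum or squeezed-vacuum value.

Here we prove such a bound on the quantum Fisher information, in an explicit region of high loss or high noise. The probe may be non-Gaussian, have any energy, and be entangled across any number of channel uses. We then derive limits on all fixed and dynamic block protocols in that region. These are sharp to leading order in the noise contrast, under the conditions on the receiver stated in Theorem 4.

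Section I fixes notation and Section II describes the protocols. Section III presents the symmetry behind our bounds. Section IV contains the results, and Section V lists what remains open. The proofs are in the appendices.

## I. Preliminaries

### A. Bosonic Gaussian Channels

Let $D(\xi)$, $\xi\in\mathbb C^n$, be the Weyl operators on $n$ modes. The Gaussian phase-insensitive channel $\mathcal E_\nu$ maps a covariance matrix $V$ to $\tau V+\nu I$, where the vacuum has $V=I/2$. Equivalently,

$$\mathcal E_\nu^\dagger(D(\xi))=e^{-\nu|\xi|^2}D(\sqrt\tau\,\xi).\tag{1}$$

The transmissivity $\tau>0$ is known, and $\tau=1$ is the additive-noise case. We always assume that the noise is above the quantum limit, $\nu>|1-\tau|/2$. Define

$$a=\nu-\frac{1-\tau}{2},\qquad b=\nu+\frac{1-\tau}{2},\qquad R=\sqrt{a^2+b^2}.\tag{2}$$

Then $a,b>0$ and $b+\tau=a+1$. A vacuum input becomes a thermal state with $a$ mean photons.

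Raising $\nu$ by $w$ amounts to applying a random displacement $D(z)$ with density $e^{-|z|^2/w}/(\pi w)$. Every output is therefore a Gaussian mixture of displaced copies of the quantum-limited output. In particular, it depends smoothly on $\nu$ in trace norm.

### B. Fisher Information Benchmarks

The quantum Fisher information $J[\sigma_\nu]$ of a family of states [9] is the least $J$ such that

$$(\partial_\nu\operatorname{Tr}\sigma_\nu X)^2\le J\operatorname{Tr}\sigma_\nu X^2\tag{3}$$

for all bounded Hermitian $X$. It is additive on product states and cannot increase under channels that do not depend on $\nu$. Three values per channel use are known [3,6]:

$$J_{\rm cl}=\frac1{a(a+1)}=\frac1{ab+\tau a},\qquad J_{\rm sq}=\frac1{2\nu^2}=\frac1{ab+R^2/2},\qquad J_{\rm id}=\frac1{ab}.\tag{4}$$

Vacuum with photon counting attains $J_{\rm cl}$. Squeezed vacuum with homodyne detection approaches $J_{\rm sq}$ as the squeezing grows. The supremum with idlers is $J_{\rm id}$. We write

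$$J_*=\max\{J_{\rm cl},J_{\rm sq}\}.$$

## II. Unassisted Block Protocols

A channel pattern assigns a background or target noise level to each of $m$ channels. Call the smaller level $\nu_0$ and the larger $\nu_1=\nu_0+\varepsilon$, and define $a_0,b_0,a_1,b_1$ by Eq. (2). The pattern is drawn uniformly from an image space $\mathcal U$ of minimum Hamming distance $d$. We consider two tasks:

- **Barcode decoding:** $\mathcal U$ contains all $2^m$ patterns, and $d=1$.
- **Channel position finding (CPF):** $\mathcal U$ contains all patterns with $u$ targets, where $1\le u<m$, and $d=2$.

An *unassisted block protocol* consists of a finite family $\mathcal S$ of probe-domains $S\subseteq\{1,\dots,m\}$, with an arbitrary $|S|$-mode state $\rho_S$ for each domain. The protocol sends $M$ copies of $\rho_S$ through the channels in $S$. Domains may overlap, so both the fixed and the dynamic protocols of Ref. [1] are included. As in that work, resources are measured by the average channel use $\bar M=(M/m)\sum_S|S|$. The error exponent is

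$$\kappa=\limsup_{M\to\infty}\frac{-\ln p_{\rm err}}{\bar M}.\tag{5}$$

A *collective* receiver may perform any measurement on all the outputs. A *local* receiver measures each output copy separately, using one fixed measurement per domain, and processes the outcomes jointly.

We write $\kappa_{\rm col}$ and $\kappa_{\rm loc}$ for the suprema of $\kappa$ over protocols with these receivers. We write $\kappa_{\rm cl}$ for the supremum with collective receivers when every $\rho_S$ is a mixture of coherent states. No energy constraint is imposed.

## III. Analytical Methods

### A. A Reflection Symmetry

Let $\rho$ be any $n$-mode state and let $\sigma=(\mathcal E_{\nu_1}\otimes\cdots\otimes\mathcal E_{\nu_n})(\rho)$. In this section and Appendix A, the subscript $p$ on $\nu_p,a_p,b_p$ labels a mode, and $\partial_p=\partial/\partial\nu_p$.

A *Weyl polynomial* is a finite sum $X=\sum_jx_jD(\xi_j)$. Put $y_j=x_j\exp(-\sum_p\nu_p|\xi_{jp}|^2)$. For multi-indices $k,l\in\mathbb N_0^n$ and vectors $s,t\in\mathbb C^n$, define

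$$c_{kl}=\frac1{k!\,l!}\Big\|\sum_jy_j\,\bar\xi_j^{\,k}\xi_j^{\,l}\,D(\sqrt\tau\,\xi_j)\sqrt\rho\,\Big\|_2^2,\qquad \Phi_X(s,t)=\sum_{k,l}c_{kl}\,s^kt^l,\tag{6}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. A scalar used as a vector argument stands for the constant vector.

**Lemma 1.** *The function $\Phi_X$ is entire and has nonnegative coefficients. With $\boldsymbol a=(a_p)$, $\boldsymbol b=(b_p)$ and unit vectors $e_p$,*

$$\operatorname{Tr}\sigma X^\dagger X=\Phi_X(\boldsymbol a,\boldsymbol b),\tag{7}$$

$$|\partial_p^{\,r}\operatorname{Tr}\sigma X|^2\le (r!)^2\,c_{re_p,re_p}\qquad(r\ge1),\tag{8}$$

$$\Phi_{X^\dagger}(s,t)=\Phi_X(t+\tau,\,s-\tau).\tag{9}$$

Equations (7) and (8) alone give the assisted bound $J_{\rm id}$. The reflection (9) is where the absence of an idler is used. With an idler, the $x_j$ would be operators, and the proof of Eq. (9) needs them to commute.

Positivity of Weyl kernels in either operator order is a standard fact [10]. Giovannetti, Holevo and García-Patrón used a related transposition symmetry to solve the Gaussian optimiser conjecture [11]. Lupu-Gladstein *et al.* combined a nonnegative power series with a reflection about 50% loss to study purity [12]. Our step is to use Eq. (9), including at complex points, to move weight onto the coefficients that control the Fisher information.

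### B. Second-Moment Inequalities

Define the parameter region

$$\mathcal R=\big\{(\tau,\nu):\ \tau\min\{\tau a,\,R^2/2\}\le abR\big\}.\tag{10}$$

It contains every channel with $b\ge\tau$, and hence every channel with $\tau\le1/2$. For $\tau=1$, the condition reads $\nu\ge1/\sqrt2$.

**Theorem 1.** *Let $\rho$ and $\sigma$ be as above, and let $X$ be a bounded operator.*

*(i) Suppose all $\nu_p$ equal $\nu$, $(\tau,\nu)\in\mathcal R$, and $X$ is Hermitian. With $Y=(\mathcal E_\nu^{\otimes n})^\dagger(X)$,*

$$\operatorname{Tr}\sigma X^2\ge\operatorname{Tr}\rho Y^2+\frac1{J_*}\sum_p(\partial_p\operatorname{Tr}\sigma X)^2.$$

*(ii) Suppose $b_p\ge\tau$ for every $p$, and $X$ is Hermitian. Then*

$$\operatorname{Tr}\sigma X^2\ge\sum_pa_p(a_p+1)(\partial_p\operatorname{Tr}\sigma X)^2.$$

*(iii) Suppose all $\nu_p$ equal $\nu$, and $a,b\ge\tau$. Then, whether or not $X$ is Hermitian,*

$$\operatorname{Tr}\sigma X^\dagger X\ge\frac1{J_{\rm cl}}\sum_p|\partial_p\operatorname{Tr}\sigma X|^2.$$

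Lemma 1 and Theorem 1 are proved in Appendix A.

## IV. Results

### A. Optimal Idler-Free Probes

**Theorem 2.** *If $(\tau,\nu)\in\mathcal R$, then for every $n$,*

$$\sup_\rho J\big[\mathcal E_\nu^{\otimes n}(\rho)\big]=n\max\Big\{\frac1{a(a+1)},\ \frac1{2\nu^2}\Big\},\tag{11}$$

*where the supremum is over all $n$-mode states.*

*The same upper bound holds for sequential protocols with $n$ channel uses in total, if each round uses a prescribed number of modes and every mode held in that round passes through the channel. Arbitrary operations between rounds and a finite classical record are allowed.*

Say that a channel has an *idler-free advantage* if $J[\mathcal E_\nu^{\otimes n}(\rho)]>nJ_{\rm cl}$ for some $n$ and $\rho$.

**Corollary 1.**

*(a) If $\tau\le1/2$, there is no idler-free advantage at any noise level.*

*(b) If $1/2<\tau\le1$, a single photon gives an advantage when $\nu$ is close enough to the quantum limit.*

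*(c) If $\tau\ge0.76$, there is an idler-free advantage if and only if*

$$\nu<\nu_*(\tau)=\tfrac12\big(\tau+\sqrt{2\tau^2-1}\big).\tag{12}$$

The proofs are in Appendix B. Part (b) shows that the boundary at 50% loss is sharp. It also shows that Eq. (11) cannot hold for all channels, since $J_*=J_{\rm cl}$ near the quantum limit when $\tau<1$.

### B. Fidelity Bounds at Finite Contrast

The error bounds of Ref. [1] are built from the fidelity $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$. Set

$$\theta=\operatorname{arsinh}\sqrt{a_1}-\operatorname{arsinh}\sqrt{a_0}.\tag{13}$$

For two patterns at Hamming distance $h$, the vacuum gives $F=(\cosh\theta)^{-h}$.

**Theorem 3.** *Suppose $b_0\ge\tau$. For any $m$-mode probe and any two patterns at Hamming distance $h$ with $\sqrt h\,\theta<\pi/2$, the outputs satisfy*

$$F\ge\cos(\sqrt h\,\theta).\tag{14}$$

*If $\sqrt d\,\theta<\pi/2$, then for every unassisted block protocol there are two patterns in $\mathcal U$ whose complete outputs have fidelity at least $\cos^{\bar M}(\sqrt d\,\theta)$. Consequently, for every receiver,*

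$$p_{\rm err}\ge\frac{\cos^{2\bar M}(\sqrt d\,\theta)}{2|\mathcal U|}.\tag{15}$$

The proof is in Appendix C. For fixed $h$, the largest value of $-\ln F$ permitted by Eq. (14) exceeds the vacuum value only by a factor $1+O(\theta^2)$.

### C. Channel Position Finding and Barcodes

Fidelity bounds leave a factor of two undetermined in the error exponent. The next theorem, proved in Appendix D, removes this factor at low contrast.

**Theorem 4.** *Fix $(\tau,\nu_0)$, evaluate $J_{\rm cl}$ and $J_*$ at $\nu_0$, and let $\varepsilon\to0$. For barcode decoding and CPF,*

$$\kappa_{\rm cl}=\tfrac d8J_{\rm cl}\,\varepsilon^2+O(\varepsilon^3),$$

*and*

$$\kappa_{\rm loc}=\tfrac d8J_*\,\varepsilon^2+O(\varepsilon^3)\qquad\text{if }(\tau,\nu_0)\in\mathcal R,\tag{16}$$

$$\kappa_{\rm col}=\tfrac d8J_{\rm cl}\,\varepsilon^2+O(\varepsilon^3)\qquad\text{if }a_0,b_0\ge\tau.\tag{17}$$

*The inequality "$\ge$" in Eq. (16) holds for all parameters. The implied constants depend only on $\tau$ and $\nu_0$.*

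Single-mode probes approach these values. Under the stated conditions, therefore, neither multipartite entanglement nor dynamic probing improves the leading term.

### D. Quantum Advantage and Performance

For additive noise, Theorem 4 gives $\kappa_{\rm col}/\kappa_{\rm cl}\to1$ when $\nu_0\ge1$. When $\nu_0<1$, it gives

$$\liminf_{\varepsilon\to0}\frac{\kappa_{\rm col}}{\kappa_{\rm cl}}\ge\frac{1+\nu_0}{2\nu_0}>1.$$

The leading-order advantage thus ends exactly at $\nu_0=1$, where the channel becomes entanglement breaking. This is well beyond the range certified in Ref. [1], although that work fixes the energy and the number of copies and uses a more demanding criterion. At the threshold itself, an idler still doubles the Fisher information.

Theorem 3 remains restrictive when one noise level is twice the other. The table shows the possible increase of $-\ln F$ over its classical value, for one differing channel. The last column uses the infinite-energy assisted fidelities of Refs. [2,3].

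| Channels | Any idler-free probe | With an idler |
|---|---|---|
| $\tau=1,\ \nu_0=1,\ \nu_1=2$ | at most $2.4\%$ | about $70\%$ |
| $\tau=\frac12,\ a_0=0.01,\ a_1=0.02$ | at most $0.06\%$ | about $97\%$ |

## V. Conclusion and Outlook

We have found the optimal idler-free Fisher information throughout $\mathcal R$. We have also decided exactly when it exceeds the classical value, for $\tau\le1/2$ and for $\tau\ge0.76$. These results limit every fixed or dynamic block protocol for environment localisation in the regions stated above.

We have not determined the advantage boundary for $1/2<\tau<0.76$, or the optimum outside $\mathcal R$. Our error exponents are sharp only to leading order in the contrast, so a higher-order advantage is not excluded. Theorem 4 also leaves open probes entangled across all $M$ copies, and collective receivers when $\min\{a_0,b_0\}<\tau$.

## Appendix A: Reflection Symmetry and Second Moments

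### Proof of Lemma 1

For a pair of indices $i,j$, put

$$A_p=\bar\xi_{ip}\xi_{jp},\qquad A=\sum_pA_p,\qquad K_{ij}=\operatorname{Tr}\big[\rho D(\sqrt\tau\xi_i)^\dagger D(\sqrt\tau\xi_j)\big].$$

Expanding the norms in Eq. (6) and summing the exponential series gives the entire function

$$\Phi_X(s,t)=\sum_{i,j}\bar y_iy_jK_{ij}\exp\sum_p(s_p\bar A_p+t_pA_p).\tag{A1}$$

Distinct Weyl operators are linearly independent, so this does not depend on how $X$ is written.

The Weyl relation is $D(\xi_i)^\dagger D(\xi_j)=e^{(A-\bar A)/2}D(\xi_j-\xi_i)$. Together with Eq. (1), it gives

$$\operatorname{Tr}\big[\sigma D(\xi_i)^\dagger D(\xi_j)\big]=K_{ij}\,e^{(1-\tau)(A-\bar A)/2}\,e^{-\sum_p\nu_p|\xi_{jp}-\xi_{ip}|^2}.$$

Expand the square in the last exponent. The total coefficient of $\bar A_p$ is $a_p$, and that of $A_p$ is $b_p$. The remaining factors turn $\bar x_ix_j$ into $\bar y_iy_j$. This proves Eq. (7).

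Next,

$$\partial_p^{\,r}\operatorname{Tr}\sigma X=(-1)^r\operatorname{Tr}\Big[\rho\sum_jy_j|\xi_{jp}|^{2r}D(\sqrt\tau\xi_j)\Big].$$

Equation (8) follows from $|\operatorname{Tr}\rho Z|\le\|Z\sqrt\rho\|_2$.

Finally, $X^\dagger=\sum_j\bar x_jD(-\xi_j)$. Apply Eq. (A1) to this sum and exchange $i$ and $j$:

$$\Phi_{X^\dagger}(s,t)=\sum_{i,j}\bar y_iy_j\operatorname{Tr}\big[\rho D(\sqrt\tau\xi_j)D(\sqrt\tau\xi_i)^\dagger\big]\exp\sum_p(s_pA_p+t_p\bar A_p).$$

By the Weyl relation, the trace equals $K_{ij}e^{\tau(\bar A-A)}$. This proves Eq. (9). ∎

### Proof of Theorem 1

It suffices to treat Weyl polynomials. They form a strongly dense $*$-algebra. By Kaplansky's density theorem, every bounded $X$ is the strong-$*$ limit of a bounded net of Weyl polynomials, which can be chosen Hermitian if $X$ is. All terms in the theorem converge along such a net, because $\sigma$ and $\partial_p\sigma$ are trace class. For the term involving $Y$, also use the Schwarz inequality $\mathcal E^\dagger(Z)^\dagger\mathcal E^\dagger(Z)\le\mathcal E^\dagger(Z^\dagger Z)$.

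**Part (iii).** By Eq. (9), $\Phi_X(a,-\tau)=\Phi_{X^\dagger}(0,a-\tau)$. This is nonnegative because $a\ge\tau$. Hence

$$\operatorname{Tr}\sigma X^\dagger X\ge\Phi_X(a,b)-\Phi_X(a,-\tau)=\sum_{k,l}c_{kl}\,a^{|k|}\big(b^{|l|}-(-\tau)^{|l|}\big).$$

Every weight is nonnegative because $b\ge\tau$. The weight of $c_{e_p,e_p}$ is $a(b+\tau)=1/J_{\rm cl}$. Now apply Eq. (8).

**Part (ii).** For Hermitian $X$, Eq. (9) and the identity $a_p-\tau=b_p-1$ give

$$\operatorname{Tr}\sigma X^2=\Phi_X(\boldsymbol a,\boldsymbol b)-\Phi_X(\boldsymbol a,-\tau)+\Phi_X(0,\boldsymbol b-1).$$

For $k\ne0$, the weight of $c_{kl}$ is $\boldsymbol a^k(\boldsymbol b^l-(-\tau)^{|l|})\ge0$. At $k=l=e_p$ it equals $a_p(a_p+1)$.

For $k=0$, the weight is $\boldsymbol b^l(1+r^l)-(-\tau)^{|l|}$, where $r_p=1-1/b_p$. Since $b_p\ge\tau$ and $b_p>1-\tau$, we have $b_p>1/2$, so $|r_p|<1$. The weight is therefore nonnegative if $|l|$ is odd or if $r^l\ge0$.

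In the remaining case, $|l|$ is even and $r^l<0$. The product $r^l$ then contains both a negative factor and a positive factor $r_q$. The negative factor forces $\tau<1$, and the positive one gives $1+r^l\ge1-r_q=1/b_q$. Thus

$$\boldsymbol b^l(1+r^l)\ge\tau^{|l|-1}\ge\tau^{|l|}.$$

All weights are nonnegative, and Eq. (8) completes this part.

**Part (i).** Put $g=\min\{\tau a,R^2/2\}$, so that $1/J_*=ab+g$. The hypothesis is $\tau g\le abR$. It implies $R\ge\tau$. Indeed, if $g=\tau a$, then $\tau^2\le bR\le R^2$. If $g=R^2/2$, then $\tau R\le2ab\le R^2$.

Choose

$$s_0=\frac{\tau a(a+\mathrm ib)}{R^2},\qquad t_0=\bar s_0-\tau=-\frac{\tau b(b+\mathrm ia)}{R^2},\qquad\lambda=\frac{gR^2}{\tau^2ab}.$$

The reflection (9) sends $(s_0,t_0)$ to $(\bar s_0,\bar t_0)$. Since $X$ is Hermitian and the $c_{kl}$ are real, $\Phi_X(s_0,t_0)$ is real. Subtracting $\lambda\operatorname{Im}\Phi_X(s_0,t_0)=0$ from Eq. (7) gives

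$$\operatorname{Tr}\sigma X^2=\sum_{k,l}c_{kl}\,w_{|k|,|l|},\qquad w_{ij}=a^ib^j-\lambda\operatorname{Im}(s_0^it_0^j).$$

We have $\lambda\operatorname{Im}s_0=-\lambda\operatorname{Im}t_0=g/\tau$ and $s_0t_0=|s_0|^2-\tau s_0$. It follows that

$$w_{00}=1,\qquad w_{10}=a-\frac g\tau,\qquad w_{01}=b+\frac g\tau,$$

$$w_{20}=a^2\Big(1-\frac{2g}{R^2}\Big),\qquad w_{02}=b^2\Big(1-\frac{2g}{R^2}\Big),\qquad w_{11}=ab+g.$$

These are nonnegative by the definition of $g$.

For $i+j\ge3$, use $|s_0|=\tau a/R$, $|t_0|=\tau b/R$ and $\tau\le R$ to obtain

$$w_{ij}\ge a^ib^j\Big(1-\lambda\frac{\tau^3}{R^3}\Big)=a^ib^j\Big(1-\frac{\tau g}{abR}\Big)\ge0.$$

Keep only the term $c_{00}=\operatorname{Tr}\rho Y^2$ and the terms $c_{e_p,e_p}$, and apply Eq. (8). ∎

## Appendix B: Fisher Information and Thresholds

### Proof of Theorem 2

Products of vacua or of squeezed vacua give the lower bound. For the upper bound, we show that a round with $n$ modes increases the Fisher information by at most $nJ_*$.

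Write the state before the round as $\bigoplus_xq_x\rho_x$, where $x$ is the classical record. Both $q_x$ and $\rho_x$ may depend on $\nu$. Let $J_{\rm in}$ be the Fisher information of this state. The state after the round is $\sigma=\bigoplus_xq_x\sigma_x$, with $\sigma_x=\mathcal E_\nu^{\otimes n}(\rho_x)$.

In Eq. (3) we may take $X=\bigoplus_xX_x$. Deleting the off-diagonal blocks preserves $\operatorname{Tr}\sigma X$ and does not increase $\operatorname{Tr}\sigma X^2$. Set

$$U=\sum_xq_x\operatorname{Tr}\rho_xY_x^2,\qquad W=\sum_xq_x\sum_p(\partial_p\operatorname{Tr}\sigma_xX_x)^2,$$

where $Y_x=(\mathcal E_\nu^{\otimes n})^\dagger(X_x)$ and $\partial_p$ acts only on the channels of this round. Theorem 1(i) gives $U+W/J_*\le\operatorname{Tr}\sigma X^2$. The product rule and Cauchy–Schwarz then give

$$|\partial_\nu\operatorname{Tr}\sigma X|\le\sqrt{J_{\rm in}U}+\sqrt{nW}\le\sqrt{(J_{\rm in}+nJ_*)\operatorname{Tr}\sigma X^2}.$$

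Initially $J_{\rm in}=0$, and operations between rounds cannot increase it. Summing over the rounds proves the theorem. ∎

### Proof of Corollary 1

**Part (a).** If $\tau\le1/2$, then $b>1-\tau\ge\tau$, so the channel lies in $\mathcal R$. Also $R^2\ge a^2+\tau^2\ge2\tau a$, so $J_*=J_{\rm cl}$.

**Part (b).** A single photon produces the output characteristic function $(1-\tau|\xi|^2)e^{-(a+1/2)|\xi|^2}$. The output is therefore obtained by applying $1+\tau\partial_a$ to the thermal state with $a$ photons. The probability of counting at least two photons is

$$P=(1+\tau\partial_a)\frac{a^2}{(1+a)^2}=\frac{a(2\tau+a+a^2)}{(1+a)^3}.$$

Taking $X$ in Eq. (3) to be the projector onto this event gives $J\ge(\partial_aP)^2/P$. Hence

$$\frac J{J_{\rm cl}}\ge\frac{4\big(\tau(1-2a)+a+a^2\big)^2}{(1+a)^4(2\tau+a+a^2)}.\tag{B1}$$

For $\tau\le1$ the quantum limit is $a=0$. As $a\to0$, the right side tends to $2\tau>1$.

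**Part (c).** By Eq. (4), $J_{\rm sq}>J_{\rm cl}$ exactly when $R^2<2\tau a$. This is the interval

$$\tfrac12\big(\tau-\sqrt{2\tau^2-1}\big)<\nu<\nu_*(\tau).\tag{B2}$$

First let $\nu\ge\nu_*$. Then $J_*=J_{\rm cl}$, and membership of $\mathcal R$ means $bR\ge\tau^2$. Since $bR$ increases with $\nu$, it suffices to check this at $\nu_*$. There $R^2=2\tau a$, so

$$\frac{b^2R^2}{\tau^4}=2x^2(2-x),\qquad x=\frac a\tau=1-\frac1{2\tau}+\frac12\sqrt{2-\tau^{-2}}.$$

The quantity $x$ increases with $\tau$ and lies in $[0.6,1.75]$ for $\tau\ge0.76$. On this interval, $2x^2(2-x)$ first increases and then decreases, and it exceeds $1$ at both endpoints. Theorem 2 therefore excludes an advantage.

Now let $\nu<\nu_*$. If $\tau\ge1$, the lower endpoint in Eq. (B2) is nonpositive, so sufficient squeezing gives an advantage.

It remains to treat $0.76\le\tau<1$. At $a=0.064$,

$$R^2\le0.064^2+0.304^2<0.097<2\tau a.$$

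This point lies in the interval (B2), so squeezing covers every $\nu<\nu_*$ with $a\ge0.064$. For $a\le0.064$, the right side of Eq. (B1) is at least

$$\frac{4(0.872\,\tau+0.064)^2}{1.282\,(2\tau+0.069)}.$$

At $\tau=0.76$, the numerator exceeds $2.11$ and the denominator is below $2.04$. Their difference increases for larger $\tau$, so a single photon gives an advantage. ∎

## Appendix C: Output Fidelities

### Proof of Theorem 3

Alberti's theorem [13] states that $F(\sigma,\sigma')^2$ is the infimum of $(\operatorname{Tr}\sigma Z)(\operatorname{Tr}\sigma'Z^{-1})$ over bounded, positive, invertible $Z$. Approximate $Z$ in norm by operators with finite spectrum and apply Cauchy–Schwarz. It then suffices to prove

$$\sum_y\sqrt{P_yP'_y}\ge\cos(\sqrt h\,\theta)$$

for the outcome distributions $P,P'$ of every finite projective measurement $\{\Pi_y\}$.

Join the two patterns by a path $\sigma(v)$, $0\le v\le1$, along which each $\operatorname{arsinh}\sqrt{a_p}$ is affine in $v$. Throughout this path $b_p\ge\tau$, and

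$$\sum_p\frac{\dot\nu_p^2}{a_p(a_p+1)}=4h\theta^2.$$

All the $\sigma(v)$ are mixtures of the same displaced states, with strictly positive densities. Each $P_y(v)=\operatorname{Tr}\sigma(v)\Pi_y$ is therefore either always zero or always positive. Discard the outcomes that never occur.

At a given $v$, put $X=\sum_y(\dot P_y/P_y)\Pi_y$ and $I=\sum_y\dot P_y^2/P_y=\operatorname{Tr}\sigma X^2$. Theorem 1(ii) and Cauchy–Schwarz give

$$I=\sum_p\dot\nu_p\,\partial_p\operatorname{Tr}\sigma X\le2\sqrt h\,\theta\sqrt I.$$

The unit vector $(\sqrt{P_y(v)})_y$ thus moves at speed $\sqrt I/2\le\sqrt h\,\theta$. The angle between its endpoints is at most $\sqrt h\,\theta$, which proves Eq. (14).

For a block protocol, choose the $d$ channels that lie in the fewest domains. Choose two patterns in $\mathcal U$ that differ exactly on those channels. If the domain $S$ contains $d_S$ of them, then

$$M\sum_Sd_S\le d\bar M.\tag{C1}$$

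The function $-x^{-2}\ln\cos x$ increases on $(0,\pi/2)$, so $\cos(\sqrt{d_S}\,\theta)\ge\cos^{d_S/d}(\sqrt d\,\theta)$. Multiplicativity of the fidelity and Eq. (C1) now give the claimed bound for the complete outputs.

Finally, the equal-prior error for this pair is at least $F^2/4$, and $p_{\rm err}$ is at least $2/|\mathcal U|$ times that error. This proves Eq. (15). ∎

## Appendix D: Error Exponents

### Proof of Theorem 4

**Achievability.** Probe each channel separately. Suppose the two outcome distributions for one channel use have Bhattacharyya coefficient $B$. The union bound for maximum-likelihood decoding gives $p_{\rm err}\le|\mathcal U|B^{dM}$, so $\kappa\ge-d\ln B$.

Vacuum with photon counting has $B=1/\cosh\theta$. Squeezed vacuum with homodyne detection approaches $B=\big(2\sqrt{\nu_0\nu_1}/(\nu_0+\nu_1)\big)^{1/2}$. The corresponding values of $-\ln B$ are $J_{\rm cl}\varepsilon^2/8+O(\varepsilon^3)$ and $J_{\rm sq}\varepsilon^2/8+O(\varepsilon^3)$. This gives all the lower bounds.

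**Reduction to one domain.** For the upper bounds, choose two patterns as in Eq. (C1). Any extra noise $\varepsilon$ on a channel where they agree can be absorbed into the receiver, and a local receiver stays local when this is done.

Fix a domain with $d_S\ge1$. Let $\omega=\mathcal E_{\nu_0}^{\otimes|S|}(\rho_S)$, and let $\omega^{(p)}$ be the output when the noise of mode $p$ is raised to $\nu_1$. Up to order, the two outputs $\sigma,\sigma'$ of this domain are $\omega^{(p)},\omega$ if $d_S=1$, and $\omega^{(p)},\omega^{(q)}$ if $d_S=2$.

Let $w=\min\{a_0,b_0\}$, which is the noise in excess of the quantum limit. Comparing the displacement densities of variances $w+\varepsilon$ and $w$ shows that

$$\sigma,\sigma'\ge c\,\omega,\qquad c=\frac w{w+\varepsilon}.\tag{D1}$$

**A finite-difference bound.** Set $J=J_*$ for Eq. (16) and $J=J_{\rm cl}$ for Eq. (17). Take $\varepsilon$ small enough that $\delta=\varepsilon/\sqrt{a_0b_0}<1$.

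For a Weyl polynomial $X$, expand $\operatorname{Tr}(\omega^{(p)}-\omega)X$ in powers of $\varepsilon$. By Eqs. (7) and (8), the term of order $r$ has modulus at most $\delta^r(\operatorname{Tr}\omega X^\dagger X)^{1/2}$. Use this for $r\ge2$, and use Theorem 1 for the first-order terms. Since $d_S\le2$, we obtain

$$|\operatorname{Tr}(\sigma-\sigma')X|^2\le d_S\chi^2\operatorname{Tr}\omega X^\dagger X,\qquad\chi=\varepsilon\sqrt J+\frac{\sqrt2\,\delta^2}{1-\delta}.\tag{D2}$$

By the density argument of Appendix A, this holds for all bounded Hermitian $X$ under the hypothesis of Eq. (16). It holds for all bounded $X$ under the hypothesis of Eq. (17).

**Chernoff coefficients.** For $0<\alpha<1$ and $x,y\ge0$ not both zero,

$$(1-\alpha)x+\alpha y-x^{1-\alpha}y^\alpha=\int_0^1\frac{(x-y)^2}{(1-v)x+vy}\,d\mu_\alpha(v),\tag{D3}$$

where $d\mu_\alpha=\pi^{-1}\sin(\pi\alpha)\,v^{1-\alpha}(1-v)^\alpha dv$ has total mass $\alpha(1-\alpha)/2\le1/8$. To see this, average the identity

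$$vx+(1-v)y-\frac{xy}{(1-v)x+vy}=\frac{v(1-v)(x-y)^2}{(1-v)x+vy}$$

over $v$ with the beta distribution of parameters $(1-\alpha,\alpha)$.

*Local receivers.* Let $x,y$ be the outcome densities of the measurement $\Pi$ on $\sigma,\sigma'$. For $0<v<1$, the function $f=(x-y)/((1-v)x+vy)$ is bounded. Put $X=\int f\,d\Pi$, so that $X^2\le\int f^2d\Pi$, and let

$$T_v=\int\frac{(x-y)^2}{(1-v)x+vy}=\operatorname{Tr}(\sigma-\sigma')X.$$

Equations (D1) and (D2) give $T_v^2\le(d_S\chi^2/c)\,T_v$. By Eq. (D3),

$$\int x^{1-\alpha}y^\alpha\ge1-\frac{d_S\chi^2}{8c}.\tag{D4}$$

*Collective receivers.* Take orthonormal eigenbases $|i\rangle$ of $\sigma$ and $|j'\rangle$ of $\sigma'$, with eigenvalues $x_i$ and $y_j$. Put

$$\Delta_{ij}=(x_i-y_j)\langle i|j'\rangle,\qquad H_{ij}=(1-v)x_i+vy_j.$$

For any finite set of pairs with $H_{ij}>0$, let $X=\sum(\bar\Delta_{ij}/H_{ij})|j'\rangle\langle i|$ and $T=\sum|\Delta_{ij}|^2/H_{ij}$. Then

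$$T=\operatorname{Tr}(\sigma-\sigma')X=(1-v)\operatorname{Tr}\sigma X^\dagger X+v\operatorname{Tr}\sigma'XX^\dagger.$$

Apply Eq. (D2) to both $X$ and $X^\dagger$, and then use Eq. (D1). This gives $T\le d_S\chi^2/c$, so the sum over all pairs obeys the same bound. Multiplying Eq. (D3) by $|\langle i|j'\rangle|^2$ and summing yields

$$\operatorname{Tr}\sigma^{1-\alpha}\sigma'^{\,\alpha}\ge1-\frac{d_S\chi^2}{8c}.\tag{D5}$$

**The exponent.** For independent copies of two states $\Sigma,\Sigma'$, the error exponent per copy is at most $\sup_{0<\alpha<1}(-\ln\operatorname{Tr}\Sigma^{1-\alpha}\Sigma'^{\,\alpha})$. For distributions this is Chernoff's theorem. For quantum states it follows from the Nussbaum–Szkoła reduction [14], which uses only spectral decompositions and applies to density operators on a separable space.

Apply this to the product over all domains. Using Eq. (C1), Eq. (D4) or (D5), and $-\ln(1-z)\le z/(1-z)$, we find for small $\varepsilon$ that

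$$\kappa\le\frac M{\bar M}\sum_S-\ln\Big(1-\frac{d_S\chi^2}{8c}\Big)\le\frac{d\chi^2}{8c-2\chi^2}=\frac d8J\varepsilon^2+O(\varepsilon^3).$$

This bound does not depend on the protocol or on $m$, so Eqs. (16) and (17) follow.

Finally, the outputs of mixtures of coherent states are random displacements of the vacuum outputs. It therefore suffices to bound $\kappa_{\rm cl}$ for vacuum probes. These have single-mode domains, and photon counting is an optimal measurement because their outputs are diagonal. They satisfy Eq. (3) with $J=J_{\rm cl}$ at every $(\tau,\nu_0)$. The argument for local receivers then gives the stated expansion of $\kappa_{\rm cl}$. ∎
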